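# When the Terminal Singularity of Affine Feedback Can Be Removed in Multi-Agent Systems with Choice-Based Actions

Claude

*Autonomous unpublished manuscript*

*Abstract* — Guo, Wong and Liu gave a feedback law that steers a linear system from every initial state to a target determined by the private choices of two agents, and observed that its controls blow up at the terminal time. We determine exactly when this singularity can be avoided by memoryless, time-varying affine state feedback, for any number of agents. Call a target tensor *flat* if there is an agent such that, for each of its choices, the targets that remain possible lie in a hyperplane. If the target is not flat, every affine law that realizes it from all initial states has infinite cost. If it is flat, and the system is noise-free and jointly controllable with nonzero input matrices, there is such a law whose controls tend to zero at the terminal time. Its cost from one prescribed initial state can be made arbitrarily close to the full-information optimum, and the target need not be compatible. Exact rejection of persistent disturbances has a second, stricter threshold. For fully actuated agents, we determine it for all compatible two-agent targets and for generic compatible targets with any number of agents.

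## I. Introduction

In a choice-based control system, several agents act on one plant. Each makes a private choice at the initial time, and the desired terminal state depends on all the choices. The model grew out of the work on control communication complexity by Wong [12] and by Wong and Baillieul [13].

Guo, Wong and Liu [7] treated linear plants that each agent can control alone. They showed that open-loop controls realize exactly the *compatible* targets, and they found the optimal controls. For two agents they then converted the solution into an affine state feedback, as is classical for a single target [10]. In their Remark 5 they point out that the individual controls now diverge at the terminal time, although their combined effect is bounded. They attribute this to the fact that the law ignores the past trajectory, and they switch the feedback off before the end. In their conclusions they leave open the case of plants that are only jointly controllable.

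Later work gives the agents memory. In [9] the agents infer each other's choices from state estimates, and in [8] control actions serve as signals. Chen and Gündüz [6] let a leader encode a private target in the state of a noisy plant. That signaling through a plant can be almost free is a much older observation [4]. To our knowledge, none of this work decides whether the singularity belongs to the particular law in [7] or to affine feedback as such.

In this paper we show that the answer depends on a geometric property of the target, which we call flatness.

1. If the target is not flat, the singularity cannot be removed, even with gains that depend on the choices (Theorem 1). For laws of finite cost $J$, white noise leaves a mean square terminal error of order at least $1/(1+J)$.
2. If the target is flat, the singularity can be removed (Theorem 2). This holds for incompatible targets and for all noise-free, jointly controllable plants with nonzero input matrices. The cost from a prescribed initial state can approach that of agents who know all the choices.
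3. Exact rejection of disturbances that act up to the terminal time has a further obstruction (Theorem 3). For two fully actuated agents with a compatible target, it is the only one.

Several ingredients come from earlier work. Gains that diverge while the control stays bounded are the basis of prescribed-time regulation [11]. Contraction is known to require accumulated gain [1], and bounded linear feedback cannot collapse a full-dimensional configuration of states [2]. What is new in Theorem 1 is that private choices force the gain to be paid for in control effort. Lemma 1(a) is the motion primitive of Brockett [5] and of Abdelgalil and Georgiou [2]. Commutators are a standard tool of geometric control, and they underlie the choice-based constructions in [13]. The use of time-varying gains to overcome a decentralized obstruction goes back at least to Anderson and Moore [3].

Section II gives two examples and the problem formulation. Section III proves the lower bounds, and Section IV contains the construction for flat targets. Section V treats persistent disturbances, and Section VI concludes.

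## II. Motivation example and problem formulation

Throughout, $T$ is the terminal time and $s=T-t$ is the time to go.

### A. Motivation Example

Alice chooses $i$, Bob chooses $j$, and the target is $a_i+b_j$. For the scalar plant $\dot x=u+v$, the feedback law of [7] has the form

$$u_i=\frac{a_i-x/2}{s},\qquad v_j=\frac{b_j-x/2}{s}.$$

It reaches the target from every initial state. However, $u_i-v_j=(a_i-b_j)/s$, so the agents push against each other with infinite energy whenever $a_i\ne b_j$. Theorem 1 shows that no affine law avoids infinite cost here, unless the target depends on only one of the choices.

Now take the rendezvous plant of [7], namely $\ddot y=u-v$ with targets $y(T)=a_i+b_j$ and $\dot y(T)=0$. The law of [7] is again singular. Consider instead

$$u_i=-\frac{20}{s^2}\Big(y+\frac{1+s^2}{2s}\,\dot y-a_i\Big),\qquad 
v_j=-\Big(4+\frac{20}{s^2}\Big)\Big(\frac{\dot y}{2s}+b_j\Big)-2b_j. \tag{1}$$

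The closed loop is $\ddot y=-20(y-a_i-b_j)/s^2-8\dot y/s+6b_j$. Its general solution is

$$y=a_i+b_j+b_js^2+\alpha s^4+\beta s^5,$$

and along this solution

$$u_i=40\alpha+50\beta s+20\alpha s^2+30\beta s^3,\qquad v_j=40\alpha+50\beta s+8\alpha s^2+10\beta s^3-2b_j .$$

Thus (1) reaches the target from every initial state with bounded controls. It has no memory, and its gains do not depend on the choices. The difference from the scalar plant is that the targets do not use the velocity coordinate, so the agents can pass information through it.

### B. Problem Setup

Consider the system with $L\ge2$ agents

$$\dot x=Ax+\sum_{l=1}^LB_lu_l,\qquad x\in\mathbb R^n,\quad 0\le t<T. \tag{2}$$

Agent $l$ makes a choice $i_l\in\{1,\dots,N_l\}$. A *profile* is a tuple $i=(i_1,\dots,i_L)$, and $\mathcal I$ is the set of profiles. A *target* is a tensor $H=(H_i)_{i\in\mathcal I}$ with entries in $\mathbb R^n$. It is *compatible* if $H_i=\sum_la_l(i_l)$ for some vectors $a_l(p)$. By Proposition 1 of [7], this is equivalent to the definition given there.

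An *affine law* is a rule

$$u_l=K_l^{i_l}(t)\,x+k_l^{i_l}(t), \tag{3}$$

whose coefficients are measurable and bounded on each compact subinterval of $[0,T)$. It has *common gains* if no $K_l^{i_l}$ depends on $i_l$. The memoryless laws in [7] are of this kind.

A law *realizes $H$ from $(\tau,x_0)$* if, for every profile $i$, the solution with $x(\tau)=x_0$ tends to $H_i$ as $t\to T$. We omit $\tau$ when it is zero. The law is *global* if it realizes $H$ from every point of $[0,T)\times\mathbb R^n$. A global law therefore recovers exactly from any upset that ends before $T$.

Let $x_i(t)$ and $u^i(t)$ be the state and the stacked control in profile $i$, starting from $x(0)=x_0$. As in [7], the cost is

$$J(x_0)=\frac1{|\mathcal I|}\sum_i\int_0^T|u^i(t)|^2dt. \tag{4}$$

**Definition 1.** The *slice* of agent $l$ at choice $p$ is $S_l(p)=\{H_i:i_l=p\}$. Its *direction space* $U_l(p)$ is the span of the differences of its elements. The target is *flat* if there is an agent $l$ such that $U_l(p)\ne\mathbb R^n$ for every $p$.

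For two agents, flatness means that every row of $H$ lies in an affine hyperplane, or that every column does.

**Proposition 1.** If a law with common gains realizes $H$ from some initial state, then $H$ is compatible.

*Proof.* The closed-loop matrix is the same for all profiles. By variation of constants, the tensor $(x_i(t))_i$ is compatible for each $t<T$. Compatible tensors form a linear subspace, which is closed. □

## III. Lower bounds for non-flat targets

No controllability assumption is needed in this section. Let $A_i(t)=A+\sum_lB_lK_l^{i_l}(t)$, and let $\Phi_i$ be its transition matrix.

**Theorem 1.** Suppose $H$ is not flat. There are a profile $i^*$ and a constant $c\in(0,T]$, depending only on $A$, the $B_l$, $T$ and $H$, such that the following holds for every affine law that realizes $H$ from a state $x_0$.

(a) If $u^i\in L^1(0,T)$ for all $i$, then $x_0$ is the only initial state from which the system reaches $H_{i^*}$ in profile $i^*$. Hence every global affine law has $J(x_0)=\infty$ for every $x_0$.

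(b) If $J=J(x_0)<\infty$, then $\|\Phi_{i^*}(T,t)-I\|\le1/2$ whenever $T-t\le c/(1+J)$.

*Proof.* Since $H$ is not flat, each agent $l$ has a choice $i_l^*$ with $U_l(i_l^*)=\mathbb R^n$. These choices define $i^*$. For each $l$, select profiles $j^0,\dots,j^n$ whose $l$-th entry is $i_l^*$ and whose targets are affinely independent. Put

$$D_l(t)=\big[\,x_{j^1}(t)-x_{j^0}(t),\ \dots,\ x_{j^n}(t)-x_{j^0}(t)\,\big].$$

The matrix $D_l(T)$ is invertible and depends only on $H$. Agent $l$ uses the same coefficients in all these profiles, so

$$K_l^{i_l^*}(t)D_l(t)=\big[\,u_l^{j^1}(t)-u_l^{j^0}(t),\ \dots,\ u_l^{j^n}(t)-u_l^{j^0}(t)\,\big]. \tag{5}$$

Assume all controls are integrable, and set

$$\mu(t)=T-t+\max_j\int_t^T|u^j(\sigma)|\,d\sigma .$$

Below, $C$ and $\mu_0$ denote positive constants that depend only on the data. Solving (2) backward from $T$ gives $|x_j(t)-H_j|\le C\mu(t)$. Hence, if $\mu(t)\le\mu_0$, then $\|D_l(\sigma)^{-1}\|\le C$ for all $\sigma\in[t,T]$ and all $l$. By (5),

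$$\int_t^T\|A_{i^*}(\sigma)\|\,d\sigma\le C\mu(t). \tag{6}$$

Since $\mu(t)\to0$, the matrix $A_{i^*}$ is integrable on $[0,T]$. So $\Phi_{i^*}(T,0)$ exists and is invertible. The solution that starts at $x_0+w$ ends at $H_{i^*}+\Phi_{i^*}(T,0)w$, which differs from $H_{i^*}$ unless $w=0$. Finite cost implies integrable controls, so (a) follows.

For (b), the Cauchy–Schwarz inequality gives $\mu(t)\le s+\sqrt{s|\mathcal I|J}\le c+\sqrt{c|\mathcal I|}$. For small $c$, (6) and Gronwall's inequality give $\|\Phi_{i^*}(T,t)-I\|\le\exp(C\mu(t))-1\le1/2$. □

**Corollary 1.** In the setting of Theorem 1(b), add a noise term $\Gamma\,dw$ to (2), where $w$ is a standard Wiener process. Then, in profile $i^*$,

$$\mathbb E\,|x(T)-H_{i^*}|^2\ \ge\ \frac{c\,\|\Gamma\|_F^2}{4(1+J)}. \tag{7}$$

*Proof.* The left side equals $\int_0^T\|\Phi_{i^*}(T,t)\Gamma\|_F^2\,dt$. On the last $c/(1+J)$ units of time the integrand is at least $\|\Gamma\|_F^2/4$. □

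**Remark 1.** The order $1/J$ in (7) is attained when $H$ is compatible and every $B_l$ has rank $n$. Let $\bar x_l(t)=(1-t/T)x_0/L+(t/T)a_l(i_l)$, and choose $u_l$ so that

$$B_lu_l=-\frac{Ax}{L}+\dot{\bar x}_l-\frac{x/L-\bar x_l}{s+\varepsilon}.$$

The noise-free trajectory is $\sum_l\bar x_l$, its cost is $O(1/\varepsilon)$, and $\Phi_i(T,t)=\frac{\varepsilon}{s+\varepsilon}I$. The mean square error is therefore at most $\varepsilon\|\Gamma\|_F^2$.

## IV. Nonsingular target-achieving feedback for flat targets

**Assumption 1.** The pair $(A,[B_1\ \cdots\ B_L])$ is controllable, and $B_l\neq0$ for every $l$.

We work with the variable $z=e^{A(T-t)}x$. It satisfies

$$\dot z=\sum_lG_l(t)u_l=G(t)u,\qquad G_l(t)=e^{A(T-t)}B_l,\quad G=[G_1\ \cdots\ G_L].$$

This change of variable preserves affine laws, common gains and terminal states. By Assumption 1, $W(\alpha,\beta)=\int_\alpha^\beta GG^\top dt$ is positive definite for $\alpha<\beta$. With $z_0=e^{AT}x_0$, the optimal cost for agents who know the whole profile is

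$$J^*(x_0)=\frac1{|\mathcal I|}\sum_i(H_i-z_0)^\top W(0,T)^{-1}(H_i-z_0). \tag{8}$$

No strategy that realizes $H$ costs less.

**Theorem 2.** Let Assumption 1 hold and let $H$ be flat. For every $x_0$ and $\varepsilon>0$ there is a global affine law such that:

(a) for every initial condition and every profile, the controls are bounded and tend to zero as $t\to T$;

(b) $J(x_0)\le J^*(x_0)+\varepsilon$.

If $H$ is compatible, the law can be chosen with common gains.

The proof combines two kinds of moves. With small gains, the team can apply any matrix close to the identity to the error $z-H_i$, although no agent knows $H_i$. With a large gain, the agent whose slices lie in hyperplanes can rescale one component of the error, and this rescaling uses no control when the error is zero. The first kind of move leaks the other components into that one, where the second kind amplifies them.

We first make "small gains" precise. A family $(F_i)_{i\in\mathcal I}$ of affine maps is *induced on $[\alpha,\beta]$ with strength $\eta$* if some affine law satisfies $|u|\le\eta(1+|z|)$ identically and gives $z(\beta)=F_i(z(\alpha))$ in each profile $i$. Families induced on consecutive intervals can be composed without increasing the strength.

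A family that depends on a parameter is *cheap* if, for every interval in $[0,T]$ and every $\eta>0$, it is induced with strength $\eta$ for all sufficiently small values of the parameter.

We also need one explicit single-agent law. Let $\nu$ be a continuous input of agent $l$ on $[\alpha,\beta]$, and put $b(t)=\int_\alpha^tG_l\nu$. Let $\varphi(z)=f^\top z-\gamma$, where $1+f^\top b(t)>0$ on the interval. If the other agents are idle, direct substitution shows that

$$u_l=\frac{\nu(t)\varphi(z)}{1+f^\top b(t)}\quad\text{gives}\quad z(t)=z(\alpha)+b(t)\varphi(z(\alpha)),\quad u_l(t)=\nu(t)\varphi(z(\alpha)). \tag{9}$$

Fix a unit vector $b_l$ in the range of each $B_l$. On any interval, the range of $\nu\mapsto\int G_l\nu$ is the controllable subspace of $(A,B_l)$. We can therefore always arrange that $b(\beta)=b_l$.

**Lemma 1.** The following families are cheap:

(a) $z\mapsto(I+E)z$, with parameter $E\in\mathbb R^{n\times n}$;

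(b) $z\mapsto z+h_i$, with an arbitrary tensor $h$ as parameter;

(c) $z\mapsto H_i+(I+E)(z-H_i)$, with parameter $E$.

Common gains suffice in (a), in (b) when $h$ ranges over compatible tensors, and in (c) when $H$ is compatible.

*Proof.* (a) For small $E$, the matrix $F(t)=I+W(\alpha,t)W(\alpha,\beta)^{-1}E$ is invertible on $[\alpha,\beta]$. The law

$$u=G^\top W(\alpha,\beta)^{-1}EF(t)^{-1}z$$

gives $z(t)=F(t)z(\alpha)$. Its gain tends to zero with $E$.

(b) Let $\mathcal T$ be the set of tensors $h$ for which $z\mapsto z+\rho h_i$ is cheap in the scalar parameter $\rho$. By composition, $\mathcal T$ is a vector space. Open-loop inputs show that it contains each tensor $\mathbf 1[i_l=p]\,b_l$, and hence the constant tensor $b_1$.

For invertible matrices $Q_i$, apply in turn $Q_i^{-1}$, translation by $\rho h_i$, $Q_i$, and translation by $-\rho h_i$. The result is

$$z\mapsto z+\rho(Q_i-I)h_i. \tag{10}$$

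We use this with

$$Q_i=I+\mu E\qquad\text{or}\qquad Q_i=I+\mu\mathbf 1[i_l=p]\,b_lb_l^\top .$$

In both cases the families $(Q_i)$ and $(Q_i^{-1})$ are cheap in $\mu$, by (a) and by (9) respectively.

Let $h\in\mathcal T$. Given an interval and $\eta$, divide the interval into quarters. Fix $\mu\ne0$ so small that $(Q_i^{-1})$ and $(Q_i)$ are induced with strength $\eta$ on the first and third quarters. Then (10) is induced with strength $\eta$ for all small $\rho$. It follows that $\mathcal T$ is invariant under

$$h_i\mapsto Eh_i\qquad\text{and}\qquad h_i\mapsto\mathbf 1[i_l=p]\,b_lb_l^\top h_i .$$

For an orthonormal basis $(o_m)$ we have $\sum_m(o_mb_l^\top)(b_lb_l^\top)(b_lo_m^\top)=I$. Hence $\mathcal T$ is invariant under multiplication by $\mathbf 1[i_l=p]$. It also contains every constant tensor $Eb_1$, so it contains every tensor.

With common gains, we still have the tensors $\mathbf 1[i_l=p]\,b_l$ and the operations $h_i\mapsto Eh_i$. These generate all compatible tensors. In either case, expanding $h$ in a basis and composing the corresponding translations proves (b).

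(c) Apply (a), and then translate by $-EH_i$. □

**Lemma 2.** For any $H$, $x_0$ and $\varepsilon>0$, there are $T'<T$ and an affine law on $[0,T']$ that moves $z_0$ to $z(T')=H_i$ in every profile, at cost at most $J^*(x_0)+\varepsilon$. Common gains suffice if $H$ is compatible.

*Proof.* Choose $0<\tau<T'<T$ so that replacing $W(0,T)$ by $W=W(\tau,T')$ increases (8) by at most $\varepsilon/2$. For $\rho>0$, put $y_i=(\rho I+W)^{-1}(H_i-z_0)$. This tensor stays bounded as $\rho\to0$, and it is compatible if $H$ is.

By Lemma 1(b) and Gronwall's inequality, for small $\rho$ we can move $z_0$ to $z_0+\rho y_i$ on $[0,\tau]$ at cost at most $\varepsilon/2$. On $[\tau,T']$, use the choice-independent law

$$u=G(t)^\top\big(\rho I+W(\tau,t)\big)^{-1}(z-z_0).$$

Then $z(t)=z_0+(\rho I+W(\tau,t))y_i$ and $u=G^\top y_i$. So $z(T')=H_i$, and the energy of this phase is $y_i^\top Wy_i\le(H_i-z_0)^\top W^{-1}(H_i-z_0)$. □

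The next lemma is the main step. Its constant $C$ does not depend on the contraction factor $\delta$. We write $e=z-H_i$ for the error.

**Lemma 3.** Let $H$ be flat. For every interval $[\alpha,\beta]\subset[0,T)$ and every $\eta>0$, there is a constant $C$ with the following property. For every $\delta>0$, some affine law on $[\alpha,\beta]$ satisfies, for all profiles and initial states,

$$|e(\beta)|\le\delta|e(\alpha)|,\qquad \sup_{[\alpha,\beta]}|u|\le\eta+C|e(\alpha)|. \tag{11}$$

Common gains suffice if $H$ is compatible.

*Proof.* Number the agents so that $S_1(p)\subset\{z:c_p^\top z=\gamma_p\}$ with $c_p\ne0$, for every $p$. We divide the choices of agent 1 into groups that share a normal vector. In general each choice forms its own group. If $H$ is compatible, the slices are translates of one another, and we use a single group.

Give each group its own subinterval. Fix a group with normal $c$, and call a profile *active* if $i_1$ belongs to the group. Put

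$$C_0=\exp\big(T\max_t\|G(t)\|\big),\qquad \eta_0=\min\Big\{1,\ \frac{\eta}{C_0(1+2\max_i|H_i|)}\Big\}.$$

*Weak moves.* By Lemma 1(c), on any given interval we can induce $e\mapsto(I+E)e$ in all profiles, with strength $\eta_0$, for all small $E$.

*Strong moves.* We claim that, for any given interval, there is a vector $b$ with $c^\top b=1$ such that, for every $\lambda>0$, some law induces

$$e\mapsto e+(\lambda-1)(c^\top e)\,b \tag{12}$$

in the active profiles, and the identity in the others.

Divide the interval into thirds. By Lemma 1(a), choose $Q$ near $I$, with $\|Q\|\le2$, so that $z\mapsto Qz$ and $z\mapsto Q^{-1}z$ are induced with strength $\eta_0$ on the first and last thirds. The vector $\tilde c=Q^{-\top}c$ ranges over a neighborhood of $c$, so we may also require $B_1^\top\tilde c\ne0$. The analytic function $G_1^\top\tilde c$ then vanishes identically on no interval.

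On the middle third, set $\nu=G_1^\top\tilde c\big/\int|G_1^\top\tilde c|^2$. With $b(t)$ as in (9), the quantity $\tilde c^\top b(t)$ increases from 0 to 1. If $i_1$ is in the group, agent 1 applies (9) with

$$\varphi(z)=(\lambda-1)(\tilde c^\top z-\gamma_{i_1}).$$

Otherwise it is idle. The denominator in (9) is at least $\min(1,\lambda)$.

In an active profile, $\tilde c^\top Qz-\gamma_{i_1}=c^\top e$. The three phases therefore give (12), with $b$ equal to $Q^{-1}$ times the final value of $b(t)$. This proves the claim. The control on the middle third is

$$u_1(t)=(\lambda-1)(c^\top e)\,\nu(t), \tag{13}$$

where $e$ is the error before the move. With a single group the choice enters only through $\gamma_{i_1}$, so the gains are common.

*The schedule.* Divide the group's subinterval into $1+4(n-1)$ parts. On the first part, perform a strong move with factor $\lambda\in(0,1]$. Then perform $n-1$ blocks, where block $m$ consists of:

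1. the weak move $e\mapsto e+\rho\,(f_m^\top e)\,b'_m$;
2. a strong move with factor $1/\rho$, whose vector we call $b'_m$;
3. the weak move $e\mapsto e+(c^\top e)\,w_m$;
4. a strong move with factor $\lambda$, whose vector we call $b''_m$.

The parameters are chosen in the following order. The vectors $b'_m$ and $b''_m$ are fixed first, since they do not depend on the factors. Let $Z=c^\perp$. Each $w_m$ may be any sufficiently small vector in $Z$, so

$$v_m=b'_m-b''_m+w_m$$

ranges over a nonempty open subset of $Z$. Choose the $w_m$ successively so that $v_1,\dots,v_{n-1}$ is a basis of $Z$. Next choose $f_m$ with $f_m^\top v_m=-1$ and $f_m^\top v_k=0$ for $k\ne m$. Finally, choose $\rho>0$ so small that all moves of type 1 are available. None of these choices depends on $\lambda$.

*Contraction.* The schedule multiplies the error by a matrix that is polynomial in $\lambda$. We evaluate this polynomial at $\lambda=0$ for an active profile. The first move projects the error into $Z$. For $e\in Z$ and $r=f_m^\top e$, the four moves of block $m$ give

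$$e\ \mapsto\ e+\rho r\,b'_m\ \mapsto\ e+r\,b'_m\ \mapsto\ e+r(b'_m+w_m)\ \mapsto\ e+r\,v_m .$$

Thus block $m$ deletes the $v_m$-coordinate of $e$ and preserves the other coordinates. After all the blocks the error is zero.

Every profile is active for one group. Its matrix for the whole interval $[\alpha,\beta]$ is therefore a polynomial in $\lambda$ that vanishes at $\lambda=0$. Taking $\lambda>0$ small gives the first inequality in (11).

*Size of the controls.* Before and after each move, the error has norm at most $C_1|e(\alpha)|$, where $C_1$ is independent of $\lambda\in(0,1]$. By (13), the controls on the middle thirds of the strong moves are at most $C_2|e(\alpha)|$, again uniformly in $\lambda$.

Every other phase has strength $\eta_0$ and starts from a state with $|z|\le2(|H_i|+C_1|e(\alpha)|)$. By Gronwall's inequality, its controls are at most

$$\eta_0C_0\big(1+2|H_i|+2C_1|e(\alpha)|\big)\le\eta+2C_0C_1|e(\alpha)|.$$

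This proves the second inequality. □

*Proof of Theorem 2.* On $[0,T']$, use Lemma 2 with $\varepsilon/2$. Choose $T'=t_1<t_2<\cdots$ tending to $T$, and $\eta>0$ with $\eta^2T\le\varepsilon/2$. Let $C_k\ge1$ be the constant of Lemma 3 for the interval $[t_k,t_{k+1}]$ and the tolerance $2^{-k}\eta$. After all the $C_k$ have been fixed, use on $[t_k,t_{k+1}]$ the law of Lemma 3 with

$$\delta_k=2^{-k}/C_{k+1}.$$

Consider any trajectory that starts at or before $t_m$, and write $e_k=e(t_k)$. For $k\ge m$ we have $|e_{k+1}|\le\delta_k|e_k|\le|e_k|/2$. By (11),

$$\sup_{[t_{k+1},t_{k+2}]}|u|\le2^{-k-1}\eta+2^{-k}|e_k|\longrightarrow0 .$$

Hence $u(t)\to0$ and $z(t)\to H_i$. The law is global and satisfies (a).

On the trajectories from $x_0$, every $e_k$ is zero. So $|u|\le\eta$ after $T'$, which gives (b). If $H$ is compatible, every piece of the law has common gains. □

Theorems 1 and 2 and Proposition 1 combine into a dichotomy.

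**Corollary 2.** Under Assumption 1, for every target $H$ and every $x_0$,

$$\inf_{\text{global affine laws}}J(x_0)=\begin{cases}J^*(x_0),&H\text{ flat},\\ \infty,&\text{otherwise.}\end{cases}$$

Over global laws with common gains, the infimum is $J^*(x_0)$ if $H$ is flat and compatible, and infinite otherwise.

The direction normal to the hyperplane acts as a memory register. An actual register can take its place.

**Corollary 3.** Let Assumption 1 hold and let $H$ be arbitrary. Suppose agent 1 may keep one scalar state $\zeta$, hidden from the others, with $\dot\zeta$ and $u_1$ affine in $(x,\zeta)$. Then there is a law that realizes $H$ from every initial condition for $(x,\zeta)$, satisfies Theorem 2(a), and satisfies Theorem 2(b) when $\zeta(0)=0$. No bound on $\zeta$ is asserted.

*Proof.* It suffices to prove Lemma 3 with the pair $(e,\zeta)$ in place of $e$.

While all controls are zero, agent 1 can multiply $\zeta$ by any $\lambda>0$, or add any linear function of $z$ to it. The input $u_1=\nu(t)\zeta$, placed between $z\mapsto Qz$ and $z\mapsto Q^{-1}z$, induces $e\mapsto e+\zeta v$ with $v=Q^{-1}b_1$. These vectors $v$ fill a neighborhood of $b_1$. We use $n$ blocks, with vectors $v_m$ that form a basis of $\mathbb R^n$ and with $f_m$ as before.

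In block $m$, multiply $\zeta$ by $\lambda$ and subtract $f_m^\top z/\rho$ from it. Then apply the weak move $e\mapsto(1+\rho)e$, add $f_m^\top z/\rho$ to $\zeta$, and undo the weak move. This replaces $\zeta$ by $\lambda\zeta+f_m^\top e$. End the block with $e\mapsto e+\zeta v_m$. After the last block, multiply $\zeta$ by $\lambda$.

The resulting linear map of $(e,\zeta)$ is polynomial in $\lambda$ and vanishes at $\lambda=0$. Whenever $u_1=\nu\zeta$ is applied, $\zeta$ is a linear function of the initial pair, bounded uniformly in $\lambda\in(0,1]$. The controls are therefore bounded as in Lemma 3. □

**Remark 2.** Theorem 2 also improves on the optimal open-loop cost of [7], for flat targets. Suppose all $B_l$ are equal and $H_i-z_0=m+\sum_la_l(i_l)$, where each $a_l$ has mean zero. Write $W=W(0,T)$. In open loop, agent $l$ must produce $a_l(i_l)$ plus a constant using its own Gramian $W/L$. The optimal open-loop cost is then

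$$m^\top W^{-1}m+L\sum_l\mathbb E\,a_l^\top W^{-1}a_l .$$

The cost $J^*$ is the same expression without the factor $L$.

**Remark 3.** The gains in Theorem 2 are unbounded near $T$, as they must be for any global affine law. Neither the theorem nor the example (1) asserts robustness to disturbances that continue until $T$. The next section shows that, for some flat targets, no affine law has that robustness.

## V. Target-achieving feedback under persistent disturbances

Consider the disturbed system

$$\dot x=Ax+\sum_lB_lu_l+d(t), \tag{14}$$

and fix $1\le q\le\infty$. An affine law is *$q$-rejecting* if, for every profile $i$, every initial condition and every $d\in L^q([0,T];\mathbb R^n)$, the state tends to $H_i$ and all controls belong to $L^q$.

Subspaces are *transversal* if the codimension of their intersection is the sum of their codimensions. Equivalently, their orthogonal complements are linearly independent. Call $H$ *obstructed* if, for some profile $i$, the spaces $U_1(i_1),\dots,U_L(i_L)$ are transversal and have a nonzero intersection. Every non-flat target is obstructed.

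**Theorem 3.** (a) If $H$ is obstructed, no affine law is $q$-rejecting.

Suppose now that every $B_l$ has rank $n$.

(b) If $\bigcap_lU_l(i_l)=\{0\}$ for every profile, there is a $q$-rejecting affine law.

(c) If $L=2$ and $H$ is compatible, a $q$-rejecting affine law exists if and only if $H$ is not obstructed. In this case the direction spaces do not depend on the choices, and the condition reads

$$U_1\cap U_2=\{0\}\qquad\text{or}\qquad U_1+U_2\ne\mathbb R^n. \tag{15}$$

The law can be chosen with common gains.

We need two estimates of Hardy type.

**Lemma 4.** Let $\|\cdot\|$ be the norm of $L^q(t_1,t_2)$, where $t_1<t_2<T$. In the following bounds, $C$ does not depend on $t_2$.

(i) Let $\dot e=F(t)e+f$. Suppose that, for $s\le\sigma$, the transition matrix of $F$ from $T-\sigma$ to $T-s$ has norm at most $8(s/\sigma)^2$. Then $\|e/s\|\le C+8\|f\|$.

(ii) Let $\dot\psi=-\psi/s^2+g$ and $T-t_1\le1/4$. Then $\|\psi/s^2\|\le C+2\|g\|$.

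*Proof.* The initial values contribute bounded functions to $e/s$ and $\psi/s^2$. By Schur's test, it suffices to bound the integrals of the forcing kernels in each variable, on the region $0<s<\sigma\le T-t_1$.

In (i) the kernel is at most $8s/\sigma^2$, and both integrals are at most 8.

In (ii) the kernel is $s^{-2}\exp(1/\sigma-1/s)$. Its integral in $s$ is 1. Its integral in $\sigma$ is at most 2, because

$$-\frac{d}{d\sigma}\big(\sigma^2\exp(1/\sigma)\big)=(1-2\sigma)\exp(1/\sigma)\ge\tfrac12\exp(1/\sigma).\qquad\square$$

*Proof of Theorem 3.* (a) Suppose a $q$-rejecting law exists, and let $i$ be an obstructing profile. It suffices to find $\tau<T$ and a function $w\in W^{1,q}(\tau,T)$ such that

$$w(T)\ne0,\qquad K_l^{i_l}w\in L^q\quad\text{for all }l. \tag{16}$$

Indeed, $x_i+w$ then solves (14) with $d=\dot w-A_iw\in L^q$, and it misses the target.

The undisturbed trajectories $x_j$ from a fixed $x_0$ belong to $W^{1,q}$. For each $l$, form a matrix $D_l(t)$ with columns $x_j(t)-x_i(t)$, where $j_l=i_l$, such that the columns of $D_l(T)$ are a basis of $U_l(i_l)$. As in (5), $K_l^{i_l}D_l\in L^q$. Define

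$$\Lambda(t)(\alpha_1,\dots,\alpha_L)=\big(D_1(t)\alpha_1-D_l(t)\alpha_l\big)_{l=2,\dots,L}\in\mathbb R^{n(L-1)}.$$

The kernel of $\Lambda(T)$ is isomorphic to $\bigcap_lU_l(i_l)$. By transversality its dimension is $\sum_l\dim U_l(i_l)-n(L-1)$. So $\Lambda(t)$ is onto at $T$, and hence near $T$.

Take a nonzero $\alpha^0\in\ker\Lambda(T)$ and put

$$\alpha(t)=\big(I-\Lambda^\top(\Lambda\Lambda^\top)^{-1}\Lambda\big)(t)\,\alpha^0 .$$

This function is bounded and belongs to $W^{1,q}$ near $T$. The vector $w=D_l\alpha_l$ is the same for all $l$, and it satisfies (16).

(b) Since each $B_l$ is onto, agent $l$ can produce $B_lu_l=-Ax/L+v_l$ for any $v_l\in\mathbb R^n$. We may therefore work with $\dot x=\sum_lv_l+d$.

Let $P_l$ be the orthogonal projection onto $U_l(i_l)^\perp$. Both $P_l$ and $P_lH_i$ depend only on $i_l$. By hypothesis, there is $\kappa$ such that $\kappa\sum_lP_l\succeq2I$ in every profile. Set

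$$v_l=-\frac{\kappa}{s}\,P_l(x-H_i).$$

Lemma 4(i) applies to $e=x-H_i$ and gives $e/s\in L^q$. So $v_l\in L^q$ and $\dot e\in L^1$. Hence $e$ has a limit at $T$, which must be zero because $e/s$ is integrable. For compatible $H$ the gains are common.

(c) Two subspaces are transversal exactly when they span $\mathbb R^n$, so (15) says that $H$ is not obstructed. In view of (a) and (b), it remains to treat the case $U_1+U_2\ne\mathbb R^n$ with $n\ge2$.

In this case all targets lie in one hyperplane. Choose affine coordinates $(\xi,y)\in\mathbb R^{n-1}\times\mathbb R$ in which $H_{ij}=(a_i+b_j,0)$. As in (b), we work with $\dot x=v_1+v_2+d$, and we write $d=(d_\xi,d_y)$.

Let $\chi_1,\dots,\chi_{n-1}$ be smooth functions of period 1, with disjoint supports and $\int_0^1\chi_m^2=2$. Put

$$\omega(t)=\big(\chi_m(\ln(1/s))\big)_{m=1}^{n-1},\qquad \theta(t)=s\,\omega(t).$$

There is $M\ge1$ with $|\omega|,|\dot\theta|\le M$. Let $s_0=\min\{T,1/(72M^4)\}$. For $s>s_0$, set $v_1=v_2=0$. For $s\le s_0$, set

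$$v_1=\Big(0,\ -\frac{y-\theta^\top(\xi-a_i)}{s^2}\Big),\qquad 
v_2=\Big(-\frac{y-\theta^\top b_j}{s^2}\,\omega,\ \ \dot\theta^\top b_j\Big). \tag{17}$$

Agent 1 holds $y$ near $\theta^\top(\xi-a_i)$. Agent 2 subtracts its own contribution and so reads one coordinate of the error at a time. The gains are common.

With $e=\xi-a_i-b_j$ and $\psi=y-\theta^\top(\xi-a_i)$, the closed loop is

$$\dot e=-\frac{\omega\omega^\top}{s}\,e-\frac{\psi}{s^2}\,\omega+d_\xi,\qquad 
\dot\psi=-\frac{\psi}{s^2}+d_y-\dot\theta^\top e-\theta^\top\dot e. \tag{18}$$

The matrix $\omega\omega^\top$ is diagonal. The integral of $\chi_m^2$ over an interval of length $\ln(\sigma/s)$ is at least $2\ln(\sigma/s)-2$. Since $\exp(2)<8$, the first equation satisfies the hypothesis of Lemma 4(i).

Let $t_1$ be the later of the initial time and $T-s_0$. On $(t_1,t_2)$, put $X=\|e/s\|$ and $Y=\|\psi/s^2\|$. From (18), $\|\dot e\|\le M^2X+MY+\|d_\xi\|$. Lemma 4 then gives

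$$X\le C+8MY,\qquad Y\le C+4M^3s_0(X+Y),$$

with $C$ independent of $t_2$. Since $36M^4s_0\le1/2$, both $X$ and $Y$ remain bounded as $t_2\to T$.

Hence $e/s$, $\psi/s^2$, $\dot e$ and $\dot\psi$ belong to $L^q$. As in (b), $e$ and $\psi$ tend to zero, and so does $y=\psi+\theta^\top(e+b_j)$. Finally, $(y-\theta^\top b_j)/s^2=\psi/s^2+\omega^\top e/s$, so both inputs in (17) belong to $L^q$. □

For generic targets, meaning those outside a proper algebraic subset of their class, both thresholds reduce to counting choices.

**Corollary 4.** Suppose every $B_l$ has rank $n$ and every $N_l\ge2$. The following conditions are necessary and sufficient.

| Target | A global affine law of finite cost exists | A $q$-rejecting affine law exists |
|---|---|---|
| Generic compatible tensor | $\min_l\sum_{k\ne l}(N_k-1)<n$ | $\sum_l(N_l-1)\le n$ |
| Generic $N_1\times N_2$ matrix | $\min(N_1,N_2)\le n$ | $N_1+N_2\le n+2$ |

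*Proof.* The conditions for finite cost express flatness for points in general position, so Corollary 2 applies.

For a compatible tensor, let $V_l$ be the span of the differences of the vectors $a_l(p)$. Then $U_l=\sum_{k\ne l}V_k$. If $\sum_l(N_l-1)\le n$, the $V_l$ are generically independent. So $\bigcap_lU_l=\{0\}$, and Theorem 3(b) applies.

Otherwise the $V_l$ generically span $\mathbb R^n$ and satisfy a nontrivial relation $\sum_lw_l=0$ with $w_l\in V_l$. Each $w_l$ lies in every $U_k$, so the intersection is nonzero. To check transversality, suppose $c_l\in U_l^\perp$ and $\sum_lc_l=0$. Then $c_l=-\sum_{k\ne l}c_k$ is orthogonal to $V_l$ as well as to $U_l$, so $c_l=0$. Thus $H$ is obstructed.

In a generic matrix, a row and a column together contain $N_1+N_2-1$ points in general position. If this number is at most $n+1$, their direction spaces meet only in zero. Otherwise the two spaces span $\mathbb R^n$ and have a nonzero intersection. □

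For example, a generic $2\times3$ target in the plane admits the nonsingular law of Theorem 2, but no $q$-rejecting affine law.

**Remark 4.** The converse of Theorem 3(a) fails for three agents. Take $n=2$, binary choices and $H_i=(i_1+i_2+i_3,0)$. All direction spaces equal the first axis, so they are not transversal and $H$ is not obstructed.

Suppose a $q$-rejecting law exists, and fix a profile $i$. Changing only the $l$-th choice changes the undisturbed trajectory by a vector that tends to $(\pm1,0)$. Dividing by its first coordinate gives a function $(1,\vartheta_l)$ in $W^{1,q}$ near $T$, with $K_m^{i_m}(1,\vartheta_l)^\top\in L^q$ for $m\ne l$.

The median $\vartheta$ of $\vartheta_1,\vartheta_2,\vartheta_3$ belongs to $W^{1,q}$. For each $m$, it lies between the two values $\vartheta_l$ with $l\ne m$. Hence $w=(1,\vartheta)^\top$ satisfies (16), which is a contradiction.

## VI. Conclusions

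For noise-free, jointly controllable linear systems with nonzero input matrices, the terminal singularity found in [7] can be removed within memoryless affine feedback exactly when the target is flat. There is no intermediate regime: the infimal cost of a global law is either the full-information optimum or infinite. One private scalar of controller memory removes the singularity for every target.

Persistent disturbances impose a stricter condition. For fully actuated agents we have determined it for all compatible two-agent targets, for generic compatible tensors and for generic matrices. It remains open for degenerate targets in general, where Remark 4 shows that further obstructions appear, and for underactuated agents whose disturbances enter through the input channels.
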